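# Exact Reachability and Optimal Switching Thresholds for the Quantum Parametric Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the quantum parametric oscillator with its frequency confined between two positive bounds. We give explicit inequalities which are necessary and sufficient for a transition, with prescribed phase and duration, between any two centered Gaussian states of equal entropy. For each attainable phase they yield the minimum time and the unique fastest control. For cooling between thermal states, with the initial frequency above the lower bound and not above the upper one, we prove that the optimal number of switchings is a nondecreasing step function of the cooling ratio. We locate its jumps between explicit values and show that the optimal control is unique away from them.

## I. Introduction

Karl Weierstrass taught that finding the extremals is only half of a variational problem, the other half being the proof that an extremal beats all its competitors. His fields of extremals became, in the hands of Carathéodory [1], the verification functions of control theory. For many quantum control problems only the first half has been carried out.

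A basic example is the harmonic oscillator whose frequency is the control. Salamon, Hoffmann, Rezek and Kosloff [2] asked how fast it can be driven between thermal equilibrium states, and found a bang-bang protocol with one intermediate switching. This question governs the adiabatic stroke of a quantum Otto cycle and the frictionless cooling of trapped atoms [3]. Faster protocols with more switchings were found in [4] for traps that may become expulsive, and numerically in [5] for positive stiffness.

For positive stiffness, Stefanatos [6, Theorem 2] listed all the extremals between thermal states. They are indexed by the number of switchings, a sign, and a root of a transcendental equation, and the optimal one is found by computing and comparing them. In [7] he specialized to bounds equal to the initial and final frequencies, proved uniqueness of the root for one sign, and obtained a logarithmic upper bound on the cooling time. Targets of fixed average energy are treated in [8], and connections with a given number of jumps in [9], [10]. Global optimality of a two-switch refocusing protocol is proved for a range of parameters in [11]. For a different system, the pendulum of variable length, [12] proves uniqueness for each number of passages and compares a direct passage with longer routes.

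In the present article we strengthen the theorem of [6] in two ways.

First, we replace necessary conditions for thermal endpoints by necessary and sufficient conditions for arbitrary centered Gaussian endpoints of equal entropy (Theorem 1). The key is to record the phase of Lewis and Riesenfeld [13] along with the state. Once this phase is prescribed, every normal extremal is globally optimal, however long it runs, and the reachable set has an exact description.

Second, for cooling between thermal states we determine how the optimal extremal depends on the target (Theorem 2). The optimal number of switchings increases with the cooling ratio in steps of one or two, no integer of an explicitly determined parity is skipped, and between the steps the optimal control is unique. The assumption of [6] that the final frequency lies within the bounds is not needed.

Several of our tools have earlier origins. The feedback law below is of the kind used to pump a single classical oscillator [14]. One member of our family of verification functions corresponds to an extremal norm in the sense of Barabanov [15]; maximal growth rates on $SL_2(\mathbb R)$ are computed in [16]. The hyperbolic picture of the dynamics is used in [10], and the principle that minimizers do not cross goes back to Morse [17].

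The problems are formulated in Section II and solved in Section III. Section IV contains examples and Section V concludes.

## II. Formulation of the Minimum-Time Problem

We take the mass and a reference frequency $\omega_0$ as units, so that $\hat H=(\hat p^2+u(t)\hat q^2)/2$. The control $u=\omega^2$ is measurable with values in $[u_1,u_2]$, where $0<u_1<u_2$, and we write $\omega_j=\sqrt{u_j}$. Controls that agree almost everywhere are identified.

The second moments of a centered Gaussian state can be written as
$$\langle\hat q^2\rangle=E_0x_1^2,\qquad \langle\hat q\hat p+\hat p\hat q\rangle=2E_0x_1x_2,\qquad \langle\hat p^2\rangle=E_0(x_2^2+x_1^{-2}),$$
where $E_0$ is fixed by the entropy and is conserved. As in [6], the point $x\in\mathcal D=\{x_1>0\}$ obeys
$$\dot x_1=x_2,\qquad \dot x_2=-ux_1+x_1^{-3}. \tag{1}$$
The thermal state of frequency $\gamma^{-2}$ is $(\gamma,0)$. The *phase* of a trajectory is $\Theta(t)=\int_0^t x_1^{-2}\,dt'$. The two endpoints and the phase together determine the unitary propagator [13].

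**Problem 1.** Given $x^I,x^F\in\mathcal D$ and $\Theta\in\mathbb R$, find all $T\ge0$ for which some control steers $x^I$ to $x^F$ in time $T$ with phase $\Theta$, and find the fastest such control.

**Problem 2.** Let $0<u_1<1\le u_2$ and $\gamma>1$. Steer $(1,0)$ to $(\gamma,0)$ in minimum time, the phase being free.

Problem 2 with the extra assumption $u_1\le\gamma^{-4}$ is the problem of [6]. As there, the initial and final frequencies are set by instantaneous jumps, which are not counted as switchings. Arcs with $u=u_1$ and $u=u_2$ are called $X$- and $Y$-arcs.

**Remark 1.** Time-optimal controls with free phase exist between any two states. Indeed, the $X$- and $Y$-flows are periodic and their Lie brackets span the plane, so Chow's theorem gives controllability. Trajectories from a given point stay in a compact subset of $\mathcal D$ for bounded times, because the moments obey linear equations. Hence Filippov's theorem applies [18].

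## III. Optimal Solution

We begin with the classical oscillator $\ddot y+uy=0$. Write $v=(y,\dot y)=e^{\rho/2}(\sin\phi,\cos\phi)$. We do not reduce $\phi$ modulo $2\pi$, so $v$ is a point of the universal cover of the punctured plane. Then
$$\dot\phi=N_u(\phi):=\cos^2\phi+u\sin^2\phi>0,\qquad \dot\rho=(1-u)\sin2\phi. \tag{2}$$
To each $x\in\mathcal D$ we attach the ellipse
$$v_x(\theta)=(x_1\sin\theta,\ x_2\sin\theta+x_1^{-1}\cos\theta),\qquad\theta\in\mathbb R,$$
lifted so that $\phi=0$ at $\theta=0$. It satisfies
$$\partial_\theta^2v_x=-v_x,\qquad \dot y\,\partial_\theta y-y\,\partial_\theta\dot y=1. \tag{3}$$
In particular $\phi$ increases with $\theta$, and $\phi=\theta$ at multiples of $\pi$. Differentiation shows that, along any trajectory of (1), the curve $t\mapsto v_{x(t)}(\theta+\Theta(t))$ solves (2) for every $\theta$. Thus a control performs the transfer of Problem 1 exactly when it carries
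$$v^I(\theta):=v_{x^I}(\theta)\quad\text{to}\quad v^F(\theta):=v_{x^F}(\theta+\Theta)\qquad\text{for all }\theta.$$

**Definition 1.** For $\sigma\in\mathbb R$, the *$\sigma$-feedback* $u_\sigma(\phi)$ equals $u_1$ if $\sin\phi\,(\cos\phi-\sigma\sin\phi)>0$, and $u_2$ otherwise. We set
$$g(u,\phi)=\frac{2\sigma-(1-u)\sin2\phi}{N_u(\phi)},\qquad W_\sigma(v)=\rho+\int_0^\phi g(u_\sigma(\varphi),\varphi)\,d\varphi .$$

The function $W_\sigma$ is piecewise elementary, since for constant $u$
$$\rho+\int_0^\phi g(u,\varphi)\,d\varphi=\ln(\dot y^2+uy^2)+2\sigma\int_0^\phi\frac{d\varphi}{N_u}. \tag{4}$$

**Lemma 1 (Verification functions).**

1. $W_\sigma$ is $C^1$ in $v$, and $\dot W_\sigma\le2\sigma$ along (2). Equality holds on an interval if and only if the control is the $\sigma$-feedback there.
2. $\partial_\sigma W_\sigma=2\int_0^\phi d\varphi/N_{u_\sigma}$.
3. As $\sigma\to+\infty$, $W_\sigma$ equals (4) with $u=u_2$, up to $O(\sigma^{-2})$, uniformly for bounded $\phi$. The same holds as $\sigma\to-\infty$ with $u=u_1$.

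*Proof.* Direct calculation gives
$$g(u,\phi)-g(u',\phi)=\frac{2(u-u')\sin\phi\,(\cos\phi-\sigma\sin\phi)}{N_uN_{u'}}. \tag{5}$$
Hence $g(u_\sigma,\phi)=\min_{u\in[u_1,u_2]}g(u,\phi)$, which is continuous. By (2),
$$\dot W_\sigma=2\sigma-N_u\,[g(u,\phi)-g(u_\sigma,\phi)].$$
The trigonometric factor in (5) vanishes only at isolated times, and part 1 follows.

The integrand defining $W_\sigma$ is Lipschitz in $\sigma$, with derivative $2/N_{u_\sigma}$ except at isolated angles. This gives part 2.

For part 3, the angles at which $u_\sigma$ differs from the indicated constant have measure at most $1/|\sigma|$ in each period $\pi$. At these angles the trigonometric factor in (5) has modulus at most $1/|\sigma|$. ∎

Define the function, $\pi$-periodic in $\theta$,
$$G(\theta,\sigma)=W_\sigma(v^F(\theta))-W_\sigma(v^I(\theta)).$$

**Theorem 1.** Let $0<u_1<u_2$, $x^I,x^F\in\mathcal D$ and $\Theta\in\mathbb R$.

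(a) The transfer of Problem 1 is possible in time $T\ge0$ if and only if
$$G(\theta,\sigma)\le2\sigma T\qquad\text{for all }\theta,\sigma\in\mathbb R. \tag{6}$$

(b) If the transfer is possible, its durations form a closed interval with left endpoint
$$T_\Theta=\sup_{\theta\in\mathbb R,\ \sigma>0}\frac{G(\theta,\sigma)}{2\sigma}.$$
Exactly one control achieves $T_\Theta$. It is either the constant $u_2$ or a $\sigma$-feedback with $\sigma\ge0$, started at some $v^I(\theta)$.

(c) Every $\sigma$-feedback with $\sigma>0$, started at any $v^I(\theta)$ and run for any time, is the fastest control for the state and phase that it produces.

*Proof.* Necessity of (6) and assertion (c) follow from Lemma 1.

By part 3 of that lemma, $\Psi=(G-2\sigma T)/(1+|\sigma|)$ extends continuously to the compact set $(\mathbb R/\pi\mathbb Z)\times[-\infty,\infty]$, jointly with the data. Its maximum $M(x^F,\Theta,T)$ is therefore continuous, and (6) says that $M\le0$.

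We first show that *if $M=0$, exactly one control performs the transfer in time $T$*. Let $(\theta_0,\sigma_0)$ be a maximizer.

Suppose that $\sigma_0$ is finite, and put $W=W_{\sigma_0}$. At the maximizer $\partial_\sigma G=2T$. By part 2 of Lemma 1, the $\sigma_0$-feedback carries the angle of $v^I(\theta_0)$ to that of $v^F(\theta_0)$ in time exactly $T$. Call the resulting function of time $\hat u$, and let $\hat v(\theta)$ be the image of $v^I(\theta)$ under $\hat u$. The two functions
$$W(\hat v(\theta))-W(v^I(\theta)),\qquad W(v^F(\theta))-W(v^I(\theta))$$
both attain their maximum $2\sigma_0T$ at $\theta_0$. Consequently:

(∗) At $\theta_0$, the curves $\hat v$ and $v^F$ have the same angle, and $W\circ\hat v$ and $W\circ v^F$ have the same value and the same derivative.

Since $W-\rho$ depends only on the angle, $\hat v(\theta_0)=v^F(\theta_0)=:v$. By the second relation in (3), the two tangent vectors differ by a multiple of $v$. The derivative of $W$ in the direction $v$ is $2$, so (∗) forces this multiple to vanish. The first relation in (3) now gives $\hat v\equiv v^F$, so $\hat u$ performs the transfer. It is the only control that does so, by the equality case of Lemma 1.

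Suppose next that $\sigma_0=\pm\infty$. Let $\hat u$ be the constant $u_2$ or $u_1$, respectively, and put $W=\ln(\dot y^2+\hat uy^2)$. With $\phi^I,\phi^F$ the angles of $v^I,v^F$, set
$$\alpha(\theta)=\int_{\phi^I(\theta)}^{\phi^F(\theta)}\frac{d\varphi}{N_{\hat u}}-T,\qquad \beta(\theta)=W(v^F(\theta))-W(v^I(\theta)).$$
As $\sigma\to\sigma_0$ we have, uniformly in $\theta$,
$$0\ge G-2\sigma T=\beta+2\sigma\alpha+O(\sigma^{-2}). \tag{7}$$
The smooth function $\alpha$ has the extreme value $0$ at $\theta_0$, so $\alpha(\theta_0+\varepsilon)=O(\varepsilon^2)$. By (3), $\alpha'=e^{-W(v^F)}-e^{-W(v^I)}$, and hence $\beta(\theta_0)=0$. Taking $|\sigma|=|\varepsilon|^{-2/3}$ in (7) gives $\beta(\theta_0+\varepsilon)\le C|\varepsilon|^{4/3}$, so $\beta'(\theta_0)=0$.

Since $\hat u$ conserves $W$, statement (∗) holds again, and $\hat u$ performs the transfer. Any other control $u$ that does so satisfies $\int_0^T(N_u/N_{\hat u})\,dt=T$ along the solution from $v^I(\theta_0)$, because $\alpha(\theta_0)=0$. As $\hat u$ is an extreme control value, $u=\hat u$. The claim is proved.

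Now assume only $M\le0$. Run (1) and the phase backward under the constant control $u_2$, from the values $(x^F,\Theta)$ at time $T$, to obtain $(x(t),\Theta(t))$ for $0\le t\le T$. The continuous function $M(x(t),\Theta(t),t)$ is nonpositive at $t=T$. It is nonnegative at $t=0$, because for zero duration
$$\Psi(\theta,+\infty)=2\int_{\phi^I}^{\phi^F}\frac{d\varphi}{N_{u_2}},\qquad \Psi(\theta,-\infty)=-2\int_{\phi^I}^{\phi^F}\frac{d\varphi}{N_{u_1}}$$
cannot both be negative. So it vanishes at some $t$. By the claim, $(x(t),\Theta(t))$ is reachable in time $t$, and continuing with $u_2$ completes the transfer. This proves (a).

For (b), the inequalities (6) with $\sigma>0$ say that $T\ge T_\Theta$, while those with $\sigma\le0$ persist when $T$ decreases. If the transfer is possible then $\phi^F\ge\phi^I$, and letting $\sigma\to\infty$ shows $T_\Theta\ge0$. Hence the durations form a closed interval starting at $T_\Theta$. For $T=T_\Theta$, the maximum of $\Psi$ over $\theta$ and $\sigma\in[0,\infty]$ is zero, since otherwise a smaller number would bound $G/2\sigma$ for all $\sigma>0$. The claim applies with such a maximizer. ∎

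**Corollary 1.** The minimum time between any two points of $\mathcal D$, with free phase, is the least $T\ge0$ for which (6) holds with some $\Theta$. Moreover, if each point $v^I(\theta)$ can be steered to $v^F(\theta)$ in time $T$ by a control depending on $\theta$, then a single control steers all of them.

*Proof.* The first statement follows from Theorem 1 and Remark 1. For the second, the individual transfers imply (6) by Lemma 1. ∎

We now turn to Problem 2, and assume $u_1<1\le u_2$. The variable $z=\nu+ih=x_2/x_1+i/x_1^2$ satisfies
$$\dot z=-u-z^2,$$
and must be steered from $i$ to $i/\gamma^2$. For constant $u=\omega^2$, the ratio $(z-i\omega)/(z+i\omega)$ rotates with angular velocity $-2\omega$. The point $z$ then moves clockwise on a circle with center $ic$ and radius $r=\sqrt{c^2-\omega^2}$.

A *half-turn* is a piece of trajectory between consecutive visits to the imaginary axis. Since $\dot h=-2\nu h$, it is a graph over $h$, descending on the right of the axis and ascending on the left.

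We apply the maximum principle [18] with Hamiltonian $\operatorname{Re}(\lambda\dot z)$. The adjoint equation is $\dot\lambda=2z\lambda$. Up to a positive factor, its nonzero solutions are $\lambda=-ie^{2i\vartheta}/h$ with $\dot\vartheta=h$. Maximization gives
$$u=u_1\ \text{ if }\sin2\vartheta>0,\qquad u=u_2\ \text{ if }\sin2\vartheta<0. \tag{8}$$
Taking $\vartheta$ as the independent variable, we see that an extremal depends continuously on its initial data $(z,\vartheta)$. It is also determined, forward and backward in time, by one switching point and its type ($XY$ or $YX$).

Differentiation shows that on each arc the quantity
$$-e^{2i\vartheta}\,\frac{u+z^2}{h}=2(\delta+i\sigma) \tag{9}$$
is constant. Its imaginary part $2\sigma$ is the Hamiltonian, so $\sigma\ge0$ is common to all arcs. Because $(u+z^2)/h=2(c-h)+2i\nu$, we obtain
$$(\nu,h)=(\sigma,\,c-\delta)\ \text{ at an }XY\text{ switching},\qquad (\nu,h)=(-\sigma,\,c+\delta)\ \text{ at a }YX\text{ switching}. \tag{10}$$

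**Remark 2.** Extend an extremal to all times and consider the classical solution $v_{x(t)}(\vartheta(t))$, for which $\cot\phi=\nu+h\cot\vartheta$. At the $YX$ switchings $\phi\in\pi\mathbb Z$, and at the $XY$ switchings $\cot\phi=\sigma$. Thus the control of the extremal is the $\sigma$-feedback. By Theorem 1(c), every extremal with $\sigma>0$, and so every extremal listed in [6], is globally optimal for its own phase.

For $\sigma\ge0$ put
$$T_X=\frac1{\omega_1}\arctan\frac{\omega_1}\sigma,\quad T_Y=\frac1{\omega_2}\Big(\pi-\arctan\frac{\omega_2}\sigma\Big),\quad P=T_X+T_Y,\quad L=\ln\frac{\sigma^2+u_2}{\sigma^2+u_1}.$$
For a circle with data $\omega,c,r$, and $0\le\sigma\le r$, put
$$\xi=\operatorname{arcosh}\frac c{\sqrt{\sigma^2+\omega^2}},\qquad \eta=\frac1{2\omega}\arctan\frac{\omega\tanh\xi}\sigma .$$
Values at $\sigma=0$ are limits. A subscript $j\in\{1,2\}$ on $\xi,\eta,r$ refers to the circle through $i$ with control $u_j$, for which $c=(1+u_j)/2$ and $r_j=|1-u_j|/2$. The subscript $F$ refers to the $Y$-circle through the target, for which $c=(u_2\gamma^2+\gamma^{-2})/2$.

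**Definition 2.** Let $k\ge1$, with $j=1$ for odd $k$ and $j=2$ for even $k$. If $u_2=1$, only odd $k$ are allowed. On $0\le\sigma\le\min(r_j,r_F)$ define
$$\ell_k^\pm=\tfrac k2L\pm\xi_j-\xi_F,\qquad t_k^\pm=\tfrac k2P\pm\eta_j-\eta_F .$$
A *$k$-root* is a zero of $\ell_k^+$ or a positive zero of $\ell_k^-$. Its control has $k+1$ alternating arcs and duration $t_k^\pm$:

- The first arc is an $X$-arc of duration $T_X/2\pm\eta_1$ for odd $k$, and a $Y$-arc of duration $T_Y/2\pm\eta_2$ for even $k$.
- The intermediate $X$- and $Y$-arcs last $T_X$ and $T_Y$.
- The last arc is a $Y$-arc of duration $T_Y/2-\eta_F$.

When $\sigma=0$, which happens only for a discrete set of $\gamma$, the last arc has zero duration. We still count $k$ switchings in this case.

The equations $\ell_k^\pm=0$ are those of [6] with $s=\sigma^2$, the sign labels being exchanged for even $k$. The next lemma extends the list of [6] to all $\gamma>1$.

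**Lemma 2.** Every $k$-root gives a control reaching the target, and every optimal control of Problem 2 arises in this way. An optimal trajectory with $k$ switchings consists of $k$ half-turns, with one switching each. Its right half-turns end below $i$ and its left half-turns end above $i$.

*Proof.* On the imaginary axis, (9) gives $\dot\nu\sin2\vartheta=2\sigma h$. If $\sigma>0$, then $X$-arcs cross the axis only to the right, at the tops of their circles, and $Y$-arcs only to the left, at the bottoms. By (10), switchings and axis points alternate.

If $\sigma=0$, the axis points are exactly the points where $\sin2\vartheta=0$, since an optimal trajectory never rests. The arcs are then semicircles, on the right for $X$ and on the left for $Y$, with $\delta=r$. We assign to each half-turn the switching at its end.

Number the arcs $0,\dots,k$ and the axis points $ih_0=i,\dots,ih_k$. On arc $n$ define $\zeta_n$ by $\tanh\zeta_n=\delta/c$. By (10), $\delta^2+\sigma^2=r^2$, so $c\pm\delta=\sqrt{\sigma^2+u}\,e^{\pm\zeta_n}$. Matching the heights (10) at either type of switching gives
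$$\zeta_{n+1}=\zeta_n+L/2. \tag{11}$$
Suppose $\zeta_1>0$. Then $\zeta_{n+2}>|\zeta_n|$ for all $n\ge0$, so the circles of each type grow, and the assertion on the ends of the half-turns follows.

It remains to check that $\zeta_1>0$. If the first arc is an $X$-arc, the first switching has $h<1$, while every $Y$-circle has $c\ge1$. Hence $\zeta_1>0$ by (10). If the first arc is a $Y$-arc, then $h_1>1$, so $k\ge2$. Were $\zeta_1\le0$, we would have $|\zeta_2|\le|\zeta_0|$ and so $1\le h_2<h_1$. An optimal trajectory does not meet itself, so $h_2>1$. Inductively $h_{n+1}$ would lie strictly between $h_n$ and $h_{n-1}$, since otherwise half-turn $n+1$ would meet half-turn $n-1$. All later axis points would lie above $i$, and the target would be missed.

The last arc therefore lies on the $Y$-circle through the target, with $\zeta_k=\xi_F$, while $\zeta_0=\pm\xi_j$. By (11), $\ell_k^\pm=0$.

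The time $\tau$ from the top of a circle to $(\sigma,c-\delta)$ satisfies $\cot2\omega\tau=(r^2-c\delta)/(\omega\sigma)$, by the uniform rotation of $(z-i\omega)/(z+i\omega)$. Equivalently,
$$2\omega\tau=\arctan\frac\omega\sigma+\arctan\frac{\omega\delta}{c\sigma}.$$
Reflection in the axis and the half-period $\pi/(2\omega)$ give the durations in Definition 2.

Conversely, given a $k$-root, start an extremal at $i$ with
$$(1-u_j)e^{2i\vartheta(0)}=2\Big(\pm\sqrt{r_j^2-\sigma^2}+i\sigma\Big).$$
By (11), its $k$th half-turn ends at the target. ∎

**Lemma 3 (Choice of the root).** For given $k$ and $\gamma$ there are at most two $k$-roots, counting both signs together. If there are two, the larger gives the strictly faster control.

*Proof.* A common zero of $\ell_k^+$ and $\ell_k^-$ has $\xi_j=\eta_j=0$ and defines a single control. With $s=\sigma^2$,
$$-2\frac{d\ell_k^+}{ds}=k\Big(\frac1{s+u_1}-\frac1{s+u_2}\Big)+\frac{\coth\xi_j}{s+u_j}-\frac{\coth\xi_F}{s+u_2}.$$
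At a zero of $\ell_k^+$ we have $\xi_F>\xi_j$, so this expression is positive, possibly infinite. Thus $\ell_k^+$ is negative everywhere to the right of a zero.

For each circle,
$$\frac{d\xi}{dL}=\frac{(s+u')\coth\xi}{2(u_2-u_1)},$$
where $u'$ is the control bound other than $\omega^2$. This increases with $s$, while $L$ decreases. So $\xi$ is strictly concave in $L$, and $\ell_k^-$ is strictly convex in $L$.

Let $\sigma'<\sigma''$ be $k$-roots. Since $\ell_k^-(\sigma'')\le0\le\ell_k^+(\sigma'')$, the root $\sigma'$ is not a zero of $\ell_k^+$. It is therefore a positive zero of $\ell_k^-$, and convexity gives $\ell_k^-<0$ on $(\sigma',\sigma'')$. This also excludes three roots, because the middle one would have to be a zero of $\ell_k^-$.

Differentiation gives $dL=2\sigma\,dP$ and $d\xi=2\sigma\,d\eta$. Hence the functions $B^\pm=t_k^\pm-\ell_k^\pm/(2\sigma)$ satisfy
$$\frac{dB^\pm}{d\sigma}=\frac{\ell_k^\pm}{2\sigma^2},\qquad B^+-B^-=2\eta_j-\frac{\xi_j}\sigma\le\frac{\tanh\xi_j-\xi_j}{\sigma}\le0.$$
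The duration at $\sigma''$ is thus at most $B^-(\sigma'')$. This is smaller than $B^-(\sigma')$, the duration at $\sigma'$. ∎

We write $T_k(\gamma)$ for the duration given by the largest $k$-root, with $T_k(\gamma)=\infty$ if there is none.

**Lemma 4 (Monotonicity).** Let $\Gamma,\Gamma'$ be optimal for $\gamma<\gamma'$, with $k,k'$ switchings. Then $k\le k'$.

*Proof.* Suppose $k>k'$. Number the axis points backward from the targets, and put $e_n=|\ln h_{k-n}|$ and $e'_n=|\ln h'_{k'-n}|$. By Lemma 2, $e_0<e_0'$ and $e_{k'}>0=e'_{k'}$. Let $n\le k'$ be the first index with $e_n\ge e_n'$.

The two half-turns leading from index $n$ to index $n-1$ lie on the same side of the axis. That of $\Gamma$ starts at least as far from $i$ as that of $\Gamma'$, and ends strictly closer to $i$, on the other side of $i$. Both are graphs over $h$, so they meet before either ends.

By optimality, the two trajectories reach the meeting point at the same time. Following $\Gamma$ to this point and $\Gamma'$ afterwards is therefore optimal for $\gamma'$. Since $n<k$, this concatenation has the same first half-turn as $\Gamma$, and hence the same first switching. So it coincides with $\Gamma$ for as long as both run. This gives $e_{n-1}=e'_{n-1}$, a contradiction. ∎

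We next single out an extremal that never loses optimality. For $\sigma>0$, the $\sigma$-feedback takes $\phi$ from $0$ to $\pi$ in time $P$. It increases $\rho$ by $L$, because $\dot y^2+uy^2$ is conserved on each arc. By Lemma 1, adding $\pi$ to $\phi$ at fixed $\rho$ therefore adds $2\sigma P-L$ to $W_\sigma$. This quantity is negative at $\sigma=0$ and has derivative $2P\ge\pi/\omega_2$. So there is a unique $\sigma_*>0$ with
$$2\sigma_*P(\sigma_*)=L(\sigma_*), \tag{12}$$
and the function $w(\theta)=W_{\sigma_*}(v_{(1,0)}(\theta))$ is $\pi$-periodic. Put
$$\theta_1=\tfrac12\arcsin\frac{\sigma_*}{r_1},\qquad \theta_2=\tfrac\pi2+\tfrac12\arcsin\frac{\sigma_*}{r_2},$$
where $\theta_j$ is defined only if $\sigma_*<r_j$.

**Lemma 5.** The maximum of $w$ is attained at $\theta_{j_*}$ for some $j_*\in\{1,2\}$. For positive integers $m\equiv j_*\pmod 2$, define $\gamma_m^*>1$ by
$$\frac{u_2(\gamma_m^*)^2+(\gamma_m^*)^{-2}}2=\sqrt{\sigma_*^2+u_2}\,\cosh\Big(\xi_{j_*}(\sigma_*)+\frac m2L(\sigma_*)\Big). \tag{13}$$
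At $\gamma_m^*$ the minimum time is $t_m^+(\sigma_*)$. For all $\gamma$ in a neighborhood of $\gamma_m^*$, every optimal control has $m$ switchings.

*Proof.* We have $w'(\theta)=g(u_{\sigma_*}(\theta),\theta)$. At the switching angles of the feedback, (5) shows that $g$ does not depend on $u$, so it equals $g(1,\theta)=2\sigma_*>0$. At a maximizer the feedback is thus locally a constant $u_j$, and $w'$ changes from positive to negative. This means
$$(1-u_j)\sin2\theta=2\sigma_*,\qquad (1-u_j)\cos2\theta>0,$$
so $\theta=\theta_j$ modulo $\pi$.

Let $R$ be the extremal from $i$ with $\vartheta(0)=\theta_{j_*}$. By (9), it has $\sigma=\sigma_*$ and $\zeta_0=\xi_{j_*}(\sigma_*)>0$. By (11), its $m$th half-turn ends below $i$, at $i/(\gamma_m^*)^2$, after time $t_m^+(\sigma_*)$.

By Remark 2, the solution $v(t)=v_{x(t)}(\vartheta(t))$ along $R$ satisfies $W_{\sigma_*}(v(t))=\max w+2\sigma_*t$. Any control reaching $x(t)$ in time $T$ carries some point of the lifted initial ellipse to $v(t)$. Lemma 1 then gives $2\sigma_*T\ge2\sigma_*t$. So $R$ is optimal up to each of its points.

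It is also the only optimal trajectory to each of them. Another one, continued along $R$ past a further switching, would be an extremal sharing that switching with $R$, and hence equal to $R$.

At $\gamma_m^*$, the zero $\sigma_*$ of $\ell_m^+$ is interior and simple, by the proof of Lemma 3. It persists for nearby $\gamma$, so the minimum time is upper semicontinuous at $\gamma_m^*$.

Take any optimal trajectories for a sequence of targets tending to $\gamma_m^*$. Along a subsequence, their durations and initial values $\vartheta(0)\in[0,\pi]$ converge. The limit is optimal, so it is $R$. By (8), the number of switchings is the number of multiples of $\pi/2$ in $(\vartheta(0),\vartheta(T)]$. For $R$ neither endpoint is such a multiple, since $\sigma_*>0$. The number is therefore eventually $m$, which proves the last assertion. ∎

**Theorem 2.** Let $0<u_1<1\le u_2$, and let $j_*$ and $\gamma_m^*$ be as in Lemma 5. There are thresholds $1=\gamma_0<\gamma_1<\cdots$, tending to infinity, and positive integers $k_1<k_2<\cdots$, with $k_{n+1}-k_n\in\{1,2\}$, such that the following hold.

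(a) For $\gamma_{n-1}<\gamma<\gamma_n$, Problem 2 has exactly one optimal control. It has $k_n$ switchings and is given by the largest $k_n$-root.

(b) For $\gamma=\gamma_n$, $n\ge1$, every optimal control is given by the largest $k$-root for some $k_n\le k\le k_{n+1}$.

(c) Every positive integer $m\equiv j_*\pmod2$ equals some $k_n$, and then $\gamma_{n-1}<\gamma_m^*<\gamma_n$.

In particular, the minimum time is $\min(T_m,T_{m+1},T_{m+2})$ for $\gamma_m^*\le\gamma\le\gamma_{m+2}^*$, and $\min_{k\le j_*}T_k$ for $1<\gamma\le\gamma_{j_*}^*$.

*Proof.* Let $J_k$ be the set of $\gamma>1$ for which some optimal control has $k$ switchings. These sets cover $(1,\infty)$. By Lemma 4 they are intervals, arranged in the order of $k$, and an interior point of $J_k$ belongs to no other one.

By Lemma 5, $\gamma_m^*$ is interior to $J_m$, and $\gamma_m^*\to\infty$ by (13). Thus only finitely many $J_k$ meet a bounded set. Let $k_1<k_2<\cdots$ be the indices of those with nonempty interior, and let $\gamma_n$ be their successive endpoints. No integer of the parity of $j_*$ is omitted, so consecutive indices differ by at most two.

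Finally, by Lemmas 2 and 3, an optimal control with $k$ switchings is the one given by the largest $k$-root. ∎

**Corollary 2.** For $u_2=1$ we have $k_n=2n-1$. Moreover, each odd number of switchings is optimal for some parameters satisfying the restriction $u_1\le\gamma^{-4}$ of [6].

*Proof.* Only odd $k$ occur and $j_*=1$, so the first claim follows from (c). As $u_1\to0$, the increasing function $2\sigma P-L$ converges pointwise to $2+2\sigma T_Y-\ln(1+\sigma^{-2})$, which is strictly increasing and has a positive zero. Hence $\sigma_*$ has a positive limit, and each $\gamma_m^*$ stays bounded. For small $u_1$ we thus have $u_1\le(\gamma_m^*)^{-4}$. ∎

## IV. Examples

We return to the four examples of [6], all with $u_1=0.0002$. The numerical values below are rounded and play no role in the proofs. Table I shows the switching numbers left by Theorem 2 once the single equation (12) has been solved. Its last column is the optimum reported in [6].

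**Table I. Possible numbers of switchings**

| $\gamma$ | $u_2$ | $\sigma_*$ | $j_*$ | Values of (13) | Possible $k$ | Optimal $k$ |
|---|---|---|---|---|---|---|
| $\sqrt3$ | 1 | 0.244 | 1 | $\gamma_1^*=4.08$ | 1 | 1 |
| $\sqrt3$ | 6.5 | 0.621 | 2 | $\gamma_2^*=4.20$ | 1, 2 | 2 |
| 8 | 1 | 0.244 | 1 | $\gamma_1^*=4.08,\ \gamma_3^*=17.2$ | 1, 3 | 3 |
| 8 | 4 | 0.487 | 2 | $\gamma_2^*=4.18,\ \gamma_4^*=17.7$ | 2, 3, 4 | 4 |

In the first three rows only one of $\theta_1,\theta_2$ is defined. In the last row both are, and $w(\theta_1)\approx0.28<w(\theta_2)\approx0.64$. For that example [6] lists eleven extremals. By Remark 2, each of the ten slower ones is still the unique fastest control for its own phase.

Table II varies the target for $u_2=4$. It shows that a number of the parity opposite to $j_*$ can be optimal on a short interval, so the middle term $T_{m+1}$ in Theorem 2 is needed.

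**Table II. Durations for $u_1=0.0002$, $u_2=4$**

| $\gamma$ | $T_2$ | $T_3$ | $T_4$ |
|---|---|---|---|
| 7 | **4.31** | 4.34 | 4.37 |
| 7.25 | 4.43 | **4.41** | 4.42 |
| 8 | 4.81 | 4.62 | **4.55** |

By monotonicity, these three rows settle whole intervals of targets. Two switchings are optimal throughout $[\gamma_2^*,7]$, four throughout $[8,\gamma_4^*]$, and the remaining thresholds lie between $7$ and $8$.

## V. Conclusion

For positive frequency bounds, we described exactly which centered Gaussian states and phases the parametric oscillator can reach in a given time, and showed that each attainable pair has a unique fastest control. For cooling between thermal states with $u_1<1\le u_2$, we proved that the optimal control is unique outside a discrete set of thresholds, and that its number of switchings increases with the cooling ratio.

The thresholds are bracketed by the values (13) but are not given in closed form. For general endpoints with free phase, Corollary 1 leaves a minimization over the single parameter $\Theta$. It would be interesting to carry this out as explicitly as in the thermal case, and to extend Theorem 1 to expulsive potentials, where the angle in (2) need not be monotone.
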